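# A Short Proof and a Correction for State Constrained Model Reference Adaptive Control with Input Amplitude and Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Bhasin proposed a model reference adaptive controller (MRAC) for stable, uncertain linear plants with limits on the state, the input and the input rate. Their main theorem asserts that two feasibility conditions guarantee these limits and the boundedness of all signals. As printed, the theorem is false. Its proof relies on two estimates that do not follow from the hypotheses, and we give a counterexample when either is omitted. With these estimates added as checkable conditions, we prove all four conclusions for the same controller and the same constants. The proof is short because the state limit follows from the input limit by one inequality, in which the adaptive laws play no part.

## I. Introduction

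An adaptive controller for a safety-critical plant must respect limits on the state and on the actuator, although the plant parameters are unknown. State limits are often enforced with barrier Lyapunov functions (BLFs) [2], which were combined with MRAC in [3], [4]. Input saturation was treated in [5] through an auxiliary error, and rate limits in [6], [7]. The designs in [8]–[10] constrain the state and the input amplitude together.

Ghosh and Bhasin [1] constrain all three quantities with two layers of BLFs. Their proof of [1, Theorem 1] transfers the state limit to a difference error, bounds that error by an ultimate-boundedness argument, and transfers the bound back. It invokes two external BLF lemmas. We know of no other proof. All references to [1] are to the version of May 2025.

The contributions of this paper are the following.

- (i) We show that [1, Theorem 1] cannot be proved as printed. Under its conditions C1–C2, the state can exceed its limit, and the closed-loop solution can cease to exist in finite time.
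- (ii) We prove all its conclusions after adding a gain condition C3 and a boundary condition C4, both used tacitly in [1]. Neither can be dropped.
- (iii) We obtain the state limit directly from the input limit. This removes both transfers, the ultimate bound and the BLF lemmas. The second barrier is needed only to keep the adaptive law defined, and a sign argument suffices for that.

The controller, both Lyapunov functions and the computation in Step 1 below come from [1]. Combining a peak-to-peak gain with a first crossing time is standard in $\mathcal L_1$ adaptive control [11], [12]. The boundary test for invariance goes back to Nagumo; see [13]. Our first example uses the familiar transient growth of non-normal matrices [14].

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Positive definite matrices are symmetric, with extreme eigenvalues $\lambda_{\min}\{\cdot\}$ and $\lambda_{\max}\{\cdot\}$. Differential relations hold almost everywhere.

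## II. Problem Formulation

The plant and the reference model are
$$\dot x=Ax+Bu+d,\qquad \dot x_r=A_rx_r+B_rr, \tag{1}$$
with $x,x_r\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The matrix $A$ is unknown and Hurwitz, and $B$ is known and has full column rank. The pair $(A_r,B_r)$ is known and controllable, and $A_r$ is Hurwitz. The signals $d$ and $r$ are measurable, with $\|d(t)\|<\bar d$ and $\|r(t)\|<\bar r$.

Fix $Q>0$, and let $P>0$ solve $A_r^TP+PA_r=-Q$. Write $e=x-x_r$, and let $-\mu$ be the largest real part of an eigenvalue of $A_r$. Three limits are prescribed for all $t\ge0$.

**State constraint:** $\|x(t)\|<\bar{\mathcal X}$.

**Input amplitude constraint:** $\|u(t)\|<\bar{\mathcal U}_1$.

**Input rate constraint:** $\|\dot u(t)\|<\bar{\mathcal U}_2$.

## III. Proposed Methodology

We first recall the assumptions and the controller of [1].

**Assumption 1.** There are matrices $K_x,K_r$ with $A+BK_x=A_r$ and $BK_r=B_r$. They satisfy $\|K_x\|\le\bar K_x$ and $\|K_r\|\le\bar K_r$ for known positive constants $\bar K_x,\bar K_r$.

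**Assumption 2.** $\|x_r(t)\|\le\bar{\mathcal X}_r<\bar{\mathcal X}$ for all $t\ge0$.

Fix $0<\rho<\mu$. The constants of [1] are
$$\gamma=1-\frac{\|B\|\bar K_x}{\rho},\qquad \kappa=\frac{\|B\|}{\rho}(\bar K_x\bar{\mathcal X}_r+\bar K_r\bar r),\qquad \delta=\frac{2\lambda_{\max}\{P\}\bar d}{\lambda_{\min}\{Q\}},$$
and $\bar{\mathcal E}_d=\gamma(\bar{\mathcal X}-\bar{\mathcal X}_r)-\kappa-\|B\|\bar{\mathcal U}_1/\rho$. Expanding the last definition gives
$$\bar{\mathcal X}=\bar{\mathcal X}_r+\bar{\mathcal E}_d+\frac{\|B\|}{\rho}\big(\bar{\mathcal U}_1+\bar K_x\bar{\mathcal X}+\bar K_r\bar r\big). \tag{2}$$

Let $\hat K_x$ be the estimate of $K_x$, and put $\tilde K_x=\hat K_x-K_x$ and $v=\hat K_xx+K_rr$. The auxiliary error solves $\dot e_1=A_re_1+B(u-v)$ with $e_1(0)=0$. The difference error $e_d=e-e_1$ therefore obeys
$$\dot e_d=A_re_d+B\tilde K_xx+d,\qquad e_d(0)=e(0). \tag{3}$$
Given $M>0$, the three barrier margins are
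$$
\begin{aligned}
h_1&=\lambda_{\min}\{M\}\,\bar{\mathcal U}_1^2-u^TMu,\\
h_2&=\lambda_{\min}\{M\}\,\bar{\mathcal U}_2^2-\dot u^TM\dot u,\\
h_3&=\lambda_{\min}\{P\}\,\bar{\mathcal E}_d^2-e_d^TPe_d.
\end{aligned}
$$
With gains $\Gamma_u,\Gamma_x>0$ and $\sigma_x>0$, the controller is
$$\ddot u+\dot u+\frac{h_2}{h_1}u=K_uv,\qquad \dot K_u=-\frac{\Gamma_uM\dot uv^T}{h_2}, \tag{4}$$
$$\dot{\hat K}_x=\operatorname{proj}\Big(-\frac{\Gamma_xB^TPe_dx^T}{h_3}-\sigma_x\Gamma_x\hat K_x\Big). \tag{5}$$
Here $\operatorname{proj}$ is the nearest-point projection onto the tangent cone of $\Omega_K=\{K:\|K\|\le\bar K_x\}$ at $\hat K_x$, in the inner product $\langle K,L\rangle=\operatorname{tr}(K^T\Gamma_x^{-1}L)$. It keeps $\hat K_x$ in $\Omega_K$ and does not increase the associated norm. Since $K_x\in\Omega_K$, it also satisfies the usual inequality (cf. [15])
$$\langle\tilde K_x,\operatorname{proj}(Y)\rangle\le\langle\tilde K_x,Y\rangle. \tag{6}$$

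The closed loop has state $(x,x_r,e_d,u,\dot u,K_u,\hat K_x)$. It is defined on the set $\mathcal D$ where $h_1,h_2,h_3>0$ and $\hat K_x\in\Omega_K$.

**Assumption 3.** The initial state lies in $\mathcal D$.

We use the standard existence and continuation theorem for locally Lipschitz differential equations projected onto a closed convex set (see [16, Ch. III]). It gives a unique maximal absolutely continuous solution in $\mathcal D$ on an interval $[0,T)$, and $T=\infty$ if that solution stays in a compact subset of $\mathcal D$.

**Remark 1.** Three conventions are taken from the proof in [1] rather than from its theorem statement.

- That proof requires the initial conditions in Assumption 3.
- The constant in $h_3$ is not defined there. The value above is the largest for which $h_3>0$ implies $\|e_d\|<\bar{\mathcal E}_d$, as that proof needs, and it matches the convention of [8].
- Condition C2 below is printed with $\|u(t)\|$, which that proof replaces by $\bar{\mathcal U}_1$. Our counterexamples satisfy both versions.

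Two more quantities are needed. Let $g$ be the peak-to-peak gain of $(A_r,B)$, that is, the least constant such that
$$\Big\|\int_0^te^{A_r(t-s)}Bf(s)\,ds\Big\|\le g\sup_{0\le s\le t}\|f(s)\|$$
for all $t$ and all bounded measurable $f$. Thus $g\le\int_0^\infty\|e^{A_rs}B\|\,ds$. Also put
$$\Omega_e=\{z:z^TPz<\lambda_{\min}\{P\}\bar{\mathcal E}_d^2\},\qquad N(z)=2\bar d\,\|Pz\|-z^TQz .$$

**Theorem 1.** *Let Assumptions 1–3 hold, together with the conditions of [1],*

**C1:** $\bar K_x<\rho/\|B\|$,

**C2:** $\bar{\mathcal X}>\frac1\gamma\big(\kappa+\frac{\|B\|}{\rho}\bar{\mathcal U}_1+\delta\big)+\bar{\mathcal X}_r$, *that is,* $\bar{\mathcal E}_d>\delta$,

*and the additional conditions*

**C3:** $g\le\|B\|/\rho$,

**C4:** $N(z)<0$ *for all* $z\in\partial\Omega_e$.

*Then the solution of* (1), (3)–(5) *exists for all $t\ge0$, and:*

- *(i) $\|x(t)\|<\bar{\mathcal X}$ for all $t\ge0$;*
- *(ii) $\|u(t)\|<\bar{\mathcal U}_1$ for all $t\ge0$;*
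- *(iii) $\|\dot u(t)\|<\bar{\mathcal U}_2$ for all $t\ge0$;*
- *(iv) all closed-loop signals are bounded.*

*Proof.* We work on $[0,T)$ and show at the end that $T=\infty$. By C4 and compactness, $N\le-\varepsilon$ near $\partial\Omega_e$ for some $\varepsilon>0$.

*Step 1: the input.* Let $V=-\log h_1-\log h_2+\operatorname{tr}(K_u^T\Gamma_u^{-1}K_u)$. By (4),
$$\tfrac12\dot V=\frac{\dot u^TM}{h_2}\Big(\frac{h_2}{h_1}u+\ddot u-K_uv\Big)=-\frac{\dot u^TM\dot u}{h_2}\le0 .$$
Each of the three terms of $V$ is bounded below, so each is also bounded above. Hence $1/h_1$, $1/h_2$ and $K_u$ are bounded. Positivity of $h_1$ and $h_2$ gives (ii) and (iii).

*Step 2: the state.* Let $w$ solve $\dot w=A_rw+d$ with $w(0)=e(0)\in\Omega_e$. Since $\frac{d}{dt}w^TPw\le N(w)$ is negative near $\partial\Omega_e$, the signal $w$ stays in $\Omega_e$. In particular $\|w\|<\bar{\mathcal E}_d$. By Assumption 1 and variation of constants,
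$$x(t)=x_r(t)+w(t)+\int_0^te^{A_r(t-s)}B\,(u-K_xx-K_rr)(s)\,ds. \tag{7}$$
By (2), $\|x(0)\|<\bar{\mathcal X}$. If $t$ were the first time with $\|x(t)\|=\bar{\mathcal X}$, then (7), C3 and (2) would give
$$\|x(t)\|<\bar{\mathcal X}_r+\bar{\mathcal E}_d+\frac{\|B\|}{\rho}\big(\bar{\mathcal U}_1+\bar K_x\bar{\mathcal X}+\bar K_r\bar r\big)=\bar{\mathcal X}.$$
This contradiction proves (i).

*Step 3: continuation.* Let $W=-\log h_3+\langle\tilde K_x,\tilde K_x\rangle$. By (3), (5) and (6), the terms $\pm2e_d^TPB\tilde K_xx/h_3$ cancel and
$$\dot W\le\frac{N(e_d)}{h_3}-2\sigma_x\operatorname{tr}(\tilde K_x^T\hat K_x).$$
The last term is bounded because $\hat K_x\in\Omega_K$, and the first is at most $-\varepsilon/h_3$ when $h_3$ is small. So $\dot W<0$ when $h_3$ is small enough. As $\tilde K_x$ is bounded, this is the case whenever $W$ exceeds some constant $W_*$. Therefore $W\le\max\{W(0),W_*\}$, and $1/h_3$ is bounded.

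The solution thus stays in a compact subset of $\mathcal D$, so $T=\infty$. On that set $e$, $e_1$, $v$, $h_2/h_1$, $\ddot u$ and both update laws are bounded, which proves (iv). ∎

**Remark 2 (where [1] uses C3 and C4).** The proof in [1] bounds $\|e_1\|$ by $\|B\|\,\|u-v\|/\rho$. With the necessary supremum over past times, this estimate is C3, and it does not follow from $\rho<\mu$.

That proof also needs $\|z\|>\delta$ on all of $\partial\Omega_e$. This implies C4, because
$$N(z)\le\lambda_{\min}\{Q\}\,\|z\|\,(\delta-\|z\|). \tag{8}$$
However, C2 compares $\delta$ with the longest semi-axis of $\Omega_e$, while the argument needs the shortest.

**Remark 3 (what holds without them).** Without C3, the state is still bounded, since $A$ is Hurwitz and $u,d$ are bounded. Steps 1 and 3 then give $T=\infty$ and (ii)–(iv).

Without C4, conclusions (i)–(iii) still hold on $[0,T)$. Indeed, (7) remains true with $(e_d,\hat K_x)$ in place of $(w,K_x)$, and on $\mathcal D$ we have $\|e_d\|<\bar{\mathcal E}_d$ and $\|\hat K_x\|\le\bar K_x$. Thus C3 is needed only for (i), and C4 only to keep the solution away from the third barrier.

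**Remark 4 (checking C3 and C4).** Both conditions involve only known data. Put
$$c=\sqrt{\lambda_{\max}\{P\}/\lambda_{\min}\{P\}},\qquad a=\frac{\lambda_{\min}\{Q\}}{2\lambda_{\max}\{P\}}.$$
The Lyapunov equation gives $\|e^{A_rt}\|\le ce^{-at}$, and $\|z\|\ge\bar{\mathcal E}_d/c$ on $\partial\Omega_e$. So for any Hurwitz $A_r$, C3 holds if $\rho\le a/c$. By (8), C4 holds if $\bar{\mathcal E}_d>c\delta$.

If $A_r$ is normal, then $\|e^{A_rt}\|=e^{-\mu t}$ and C3 is automatic. If $P$ is a multiple of the identity, then C4 follows from C2. When both hold, as for every scalar plant, the theorem is true with C1–C2 alone.

## IV. Analytical Examples

We now show that neither added condition can be omitted. In both examples,
$$A=A_r,\quad B=B_r,\quad Q=I,\quad M=I,\quad \rho=\tfrac12,\quad \bar{\mathcal X}_r=\bar K_r=\bar r=\bar{\mathcal U}_1=1,$$
and $r\equiv0$, $x(0)=x_r(0)=0$. Thus $K_x=0$, $K_r=I$ and $x_r\equiv0$. Both have $\mu=\|B\|=1$ and a controllable pair $(A_r,B_r)$. Data not specified are arbitrary, subject to Assumption 3.

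**Example 1 (C1, C2 and C4 hold, but the state limit is violated).** Take
$$A=\begin{pmatrix}-1&100\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad \bar K_x=\bar{\mathcal U}_2=\tfrac14,\qquad\bar{\mathcal X}=12 .$$
Then C1 holds, and (2) gives $\bar{\mathcal E}_d=1$. Let $d\equiv0$, and choose $\bar d>0$ so small that C2 and C4 hold. Start from $u(0)=3/4$ and $\dot u(0)=0$.

By Remark 3 the solution is global and $|\dot u|<1/4$, so $u>1/2$ on $[0,1]$. The first state component then satisfies
$$x_1(1)=100\int_0^1s\,e^{-s}u(1-s)\,ds>50\big(1-2e^{-1}\big)>13>\bar{\mathcal X}.$$
The estimate uses only $u(0)$ and the rate limit. So no controller can satisfy both (i) and (iii) from these initial data, whatever barrier or projection it uses.

**Example 2 (C1, C2 and C3 hold, but the solution ends in finite time).** Take
$$A=\operatorname{diag}(-1,-16),\qquad B=I,\qquad\bar K_x=\tfrac1{20},\qquad\bar{\mathcal X}=10,\qquad \bar d=\tfrac72,\qquad d\equiv(3,0)^T .$$
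Then $P=\operatorname{diag}(\frac12,\frac1{32})$, $\bar{\mathcal E}_d=4>\frac72=\delta$ and $g\le1$. Hence C1–C3 hold, and $\Omega_e=\{z:16z_1^2+z_2^2<16\}$.

On $[0,T)$ we have $\|u\|<1$, and therefore $\|x\|\le4$ by (1). The first component $y$ of $e_d$ satisfies $y(0)=0$ and $|y|<1$. By (3),
$$\dot y\ge-1-\tfrac4{20}+3>1 .$$
This forces $T\le1$. By Step 1 the other two margins stay bounded away from zero, and all state variables stay bounded. So $e_d$ reaches the barrier $h_3=0$, where the law (5) is undefined.

## V. Conclusion

The main theorem of [1] is false under C1–C2 alone. With the gain condition C3 and the boundary condition C4, all four of its conclusions hold, and neither condition can be dropped. Step 2 applies to every input with $\|u\|\le\bar{\mathcal U}_1$, including $u\equiv0$. The state guarantee therefore comes from the stability of the plant and the input limit, and an extension to unstable plants would need a different argument.
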